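\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathbf A}
\newcommand{\R}{\mathbf R}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathrm E}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{\bf Gaussian matrix time series with unaligned rows:\\ minimax rates for the loadings of known and latent factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $p\times q$ matrix factor models, observed over $T$ periods, in which each column lists its rows in an unknown order. The errors are independent Gaussian with known variance, and the factors are well conditioned and fixed in number. With known factors only, we determine the minimax squared error per row of the loadings, up to constants, for all $p\ge1$ and $q\ge2$. It has three regimes, and equals $1/(T\log q)$ once $p$ is at least a power of $q$, against $1/(Tq)$ for aligned rows. The same logarithmic law holds for the coefficient matrix and the latent row loading space when the dimensions grow polynomially and the latent factors are exogenous and not too weak. These are worst-case rates. For uniformly distributed loadings on two or more standardized known factors, with no latent term and $T$ large enough, the risk of aligned least squares is attained asymptotically. With one such factor we find the sharp order of the required sample size.
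\end{abstract}

\section{Introduction}
Financial and economic panels are often stored as a time series of $p\times q$ matrices. The matrix factor model of Wang et al.\ (2019) exploits this layout. All columns share one set of row loadings, so each column is a further sample for estimating them. Chen and Fan (2023) and Yu et al.\ (2022) obtained rates that improve with $q$ for this reason. Extending the vector model of Chang et al.\ (2015), Hui et al.\ (2024) added known factors and studied $\mathbf Y_t=\A\mathbf X_t+\R\mathbf F_t\mathbf C'+\mathbf E_t$.

The gain presupposes that we know which entries belong to the same row. The application of Hui et al.\ (2024) shows how this can fail. Its columns are five regional stock markets, and each market supplies its own ten largest firms in each industry. A row therefore consists of five different firms. The markets may contain the same collection of loading profiles without listing them in the same order. This leads to the following model for the $j$th column of $\mathbf Y_t$:
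\begin{equation}\label{model}
\mathbf y_{t,j}=\Pi_j(\A\mathbf x_{t,j}+\R\mathbf F_t\mathbf c_j)+\mathbf e_{t,j},\qquad j\le q,\ t\le T.
\end{equation}
Here $\mathbf x_{t,j}\in\mathbb R^m$ is observed, $\mathbf F_t$ is a latent $k\times r$ matrix, $\mathbf c_j'$ is the $j$th row of $\mathbf C$, and the $\Pi_j$ are unknown permutation matrices. We ask how much of the benefit of the matrix structure remains.

We give three answers, for Gaussian errors and fixed $m,k,r$. First, without the latent term, the minimax squared error per row of $\A$ is of order $\psi(p,q)/T$, where
\begin{equation}\label{psi}
\psi(p,q)=\begin{cases}
q^{-1/p}/p^2, & p\le\log q,\\[2pt]
\log(ep/\log q)/(\log q)^2, & \log q<p\le q,\\[2pt]
1/\log q, & p>q.
\end{cases}
\end{equation}
No separation or boundedness of the rows is assumed. Second, under the growth, exogeneity and strength conditions of Section 4, the factor $1/\log q$ is also sharp in the full model, both for $\A$ and for the column space of $\R$. In the worst case, $q$ unaligned columns are then worth about $\log q$ aligned ones. Third, for uniformly distributed $\A$, standardized factors and no latent term, the loss disappears when $T$ is large enough. When $p$ is at most polynomial in $q$, it suffices that $T\ge p^{2/m}q^{\varepsilon}$ for some $\varepsilon>0$ if $m\ge2$. If $m=1$, the threshold within the range $T\ge p^2$ is $T\asymp p^2\sqrt q$.

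A related literature recovers the permutations themselves, from separated or random features (Collier and Dalalyan, 2016; Kunisky and Niles-Weed, 2022) or from low rank structure (Yao et al., 2021; Chen et al., 2022). Our rates cover configurations for which recovery is impossible. With known factors only, \eqref{model} is an orbit recovery problem for the symmetric group. Bandeira et al.\ (2023) and Fan et al.\ (2023) studied that problem in fixed dimension, where the noise level is the asymptotic parameter.

The closest rates concern mixtures. Heinrich and Kahn (2018) and Wu and Yang (2020) treated general weights. For a fixed number $p$ of equal weights under Poisson sampling, Hundrieser et al.\ (2025) found the exponent that appears in the first line of \eqref{psi}. Logarithmic rates for Wasserstein deconvolution under moment or support restrictions are due to Dedecker and Michel (2013) and Rigollet and Weed (2019). These results do not determine \eqref{psi}, because each column contains every row exactly once. Its law is a permutation mixture in the sense of Han and Niles-Weed (2024). Our estimator for the first two regimes uses this dependence, and our lower bounds have to account for it.

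Section 2 discusses the model and Section 3 defines the estimators. Section 4 states the theorems and Section 5 concludes. The proofs are in the Appendix.

\section{Model}
We treat $\mathbf X_t$ and $\mathbf F_t$ as deterministic. Replacing $(\A,\R,\Pi_j)$ by $(\Pi\A,\Pi\R,\Pi_j\Pi')$ does not change \eqref{model}, so the loadings can be identified only up to a common permutation. We use the losses
\[
\rho^2(\widehat\A,\A)=\frac1p\min_\Pi\|\widehat\A-\Pi\A\|_F^2,\qquad
\D^2(\widehat\R,\R)=\frac1{2k}\min_\Pi\|P_{\widehat\R}-P_{\Pi\R}\|_F^2,
\]
where $P_{\R}$ projects on the column space of $\R$. Without the minimum, $\D$ is the distance used by Hui et al.\ (2024). Both $\rho$ and $\D$ satisfy the triangle inequality.

Let $\mu_B$ be the uniform distribution on the rows $b_1,\dots,b_p$ of a matrix $B$, and let $\W$ be the quadratic Wasserstein distance. By Birkhoff's theorem, $\rho(A,B)=\W(\mu_A,\mu_B)$. We write $\phi$ for the standard normal law and density in any dimension.

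The analysis reduces to the \emph{canonical model}
\begin{equation}\label{can}
Z_j=\Pi_j(\Theta+W_j),\qquad j\le q,
\end{equation}
where $\Theta\in\mathbb R^{p\times d}$ has rows $\theta_i$ and the rows $w_{ij}$ of the $W_j$ are independent $N(0,I_d)$. If $\Pi_j$ is uniformly random, $Z_j$ has density
\[
f_\Theta(Z)=\frac1{p!}\sum_\Pi\phi(Z-\Pi\Theta).
\]

\noindent{\bf Remark 1.} Suppose there is no latent term, the errors are independent $N(0,1)$, and $S_j=\sum_t\mathbf x_{t,j}\mathbf x_{t,j}'$ has eigenvalues in $[T/\kappa,\kappa T]$. The least squares estimate from column $j$ is sufficient. It equals $\Pi_j\A$ plus independent $N(0,S_j^{-1})$ rows. Rescaling it and adding independent Gaussian noise gives \eqref{can} with $\Theta=(T/\kappa)^{1/2}\A$. Conversely, it can be simulated from \eqref{can} with $\Theta=(\kappa T)^{1/2}\A$. Upper and lower bounds therefore transfer between the two models.

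\section{Estimation}
We start with two estimators for \eqref{can}. Let $\widehat\nu$ be the empirical distribution of all $pq$ observed rows. Following Rigollet and Weed (2019), the \emph{transport estimator} minimizes $\W(\widehat\nu,\mu_B*\phi)$ over $B\in\mathbb R^{p\times d}$.

The second estimator uses the fact that rows in the same column have different labels. Symmetric functions were used in a similar spirit in multi-target tracking by Kamen (1992). For $\omega\in\mathbb R^d$ put
\[
e_l(B,\omega)=\sum_{S\subset\{1,\dots,p\},\,|S|=l}\exp\Big(\ii\,\omega'\sum_{i\in S}b_i\Big),\qquad
\widehat e_l(\omega)=\frac{e^{l|\omega|^2/2}}q\sum_{j=1}^qe_l(Z_j,\omega).
\]
Then $\widehat e_l(\omega)$ is unbiased for $e_l(\Theta,\omega)$. Let $\beta(n)=n\log(ep/n)$. The \emph{symmetric estimator of degree} $n\le p$ minimizes
\[
J(B)=\max_{1\le l\le n}\ \sup_{0<|\omega|\le\gamma}\frac{|\widehat e_l(\omega)-e_l(B,\omega)|}{|\omega|},\qquad \gamma^2=\log(ep/n).
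\]
We take the largest $n\le p$ with $\beta(n)\le c_0\log q$, where $c_0$ is a small constant depending on $d$. If there is no such $n$, we use the transport estimator. With Remark 1, this estimates $\A$ when the latent term is absent.

Next consider the full model. Let $\mathbb Y,\mathbb X,\mathbb F$ have $t$th columns $\mathrm{vec}(\mathbf Y_t),\mathrm{vec}(\mathbf X_t),\mathrm{vec}(\mathbf F_t)$. Let the columns of $V$ be an orthonormal basis of the null space of $\mathbb X$, and put $U=\mathbb YV$. For a matrix with $pq$ rows, the subscript $j$ selects the $j$th block of $p$ rows and $-j$ selects the other blocks.

To estimate $\A$, let $Q$ contain the leading $kr$ left singular vectors of $U$. Split
\[
G=(T/\kappa)^{1/2}\,\mathbb Y\mathbb X'(\mathbb X\mathbb X')^{-1}
\]
into $p\times m$ blocks, with $\kappa$ as in Section 4. Only the diagonal blocks involve $\A$, so the others can be used to predict the latent contribution. For each $j$ with $\|Q_j\|_F^2\le2kr/q$, form
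\begin{equation}\label{clean}
G_{j,j}-\mathcal P_jG_{-j,j},\qquad \mathcal P_j=Q_j(Q_{-j}'Q_{-j})^{-1}Q_{-j}'.
\end{equation}
Add independent Gaussian rows with covariance $I_m-(T/\kappa)[(\mathbb X\mathbb X')^{-1}]_{j,j}$. Apply the transport estimator to the resulting matrices and multiply by $(\kappa/T)^{1/2}$ to get $\widehat\A$.

To estimate the latent loading space, take the $k$ leading eigenpairs of $U_jU_j'-(T-mq-k)I_p$. Let $\widehat H_j$ be the $p\times k$ matrix of eigenvectors, multiplied by the square roots of the positive parts of the eigenvalues. Define $\widehat\R$ as the $B$-component of a maximizer of
\begin{equation}\label{mle}
\sum_{j=1}^q\log f_{BM_j}(\widehat H_j)\quad\text{over}\quad B'B=pI_k,\quad M_j\in\mathbb R^{k\times k},\quad\|M_j\|_2\le\kappa\sqrt T.
\end{equation}
We make no claim about the cost of computing these estimators.

\section{Theoretical Properties}
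Throughout, $m,k,r$ and $\kappa\ge1$ are fixed. Positive constants $c,C$ depend only on them and may change from line to line.

\medskip\noindent{\bf Condition 1.} The entries of all $\mathbf e_{t,j}$ are independent $N(0,1)$.

\medskip\noindent{\bf Condition 2.} The eigenvalues of every $S_j/T$ lie in $[1/\kappa,\kappa]$.

\medskip\noindent{\bf Condition 3.} $q^{1/\kappa}\le p\le q^\kappa$ and $q^{1+1/\kappa}\le T\le q^\kappa$.

\medskip\noindent{\bf Condition 4.} The eigenvalues of $\mathbb X\mathbb X'/T$ and $\mathbb F\mathbb F'/T$ lie in $[1/\kappa,\kappa]$, and $\|\mathbb F(I-VV')\|_F^2\le q\log q$.

\medskip\noindent{\bf Condition 5.} $\R'\R=pI_k$, and $s\le|\mathbf c_j|^2\le\kappa s$ for all $j$, where $s\le1$ and $s\min(p,T)\ge q^{1/\kappa}$.

\medskip
Condition 1 is stronger than the white noise assumption of Hui et al.\ (2024). The last part of Condition 4 expresses exogeneity. Its left side has expectation $O(q)$ if the latent factors are centered, stationary with bounded spectral density, and independent of the known factors. In Condition 5, $s$ is the factor strength. It corresponds to $p^{-\delta_1}q^{-\delta_2}$ in Hui et al.\ (2024), and the estimators do not use it.

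\begin{theorem}\label{t1}
Suppose there is no latent term and Conditions 1 and 2 hold. For all $p\ge1$ and $q\ge2$,
\[
c\,\frac{\psi(p,q)}T\le\inf_{\widehat\A}\ \sup_{\A\in\mathbb R^{p\times m},\,\Pi_1,\dots,\Pi_q}\E\rho^2(\widehat\A,\A)\le C\,\frac{\psi(p,q)}T .
\]
\end{theorem}

A single column gives risk of order $1/T$, and known permutations give $1/(qT)$. Thus $1/\psi(p,q)$ is the effective number of columns. It is of order $\sqrt q$ for two rows, $(\log q)^2$ for about $\log q$ rows, and $\log q$ when $p$ is at least a power of $q$.

\begin{theorem}\label{t2}
Under Conditions 1--5, as $q\to\infty$, the estimators built from \eqref{clean} and \eqref{mle} satisfy
\[
\rho^2(\widehat\A,\A)\le\frac C{T\log q},\qquad \D^2(\widehat\R,\R)\le\frac C{sT\log q}
\]
with probability tending to one, uniformly over the parameters. The first bound does not need Condition 5.

Conversely, fix any $\mathbb X,\mathbb F,\mathbf C$ satisfying the conditions. For large $q$ and any estimators $\widetilde\A,\widetilde\R$,
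\[
\sup\Pr\Big\{\rho^2(\widetilde\A,\A)\ge\frac c{T\log q}\Big\}\ge\frac14,\qquad
\sup\Pr\Big\{\D^2(\widetilde\R,\R)\ge\frac c{sT\log q}\Big\}\ge\frac14,
\]
where the suprema are over $\A$, the permutations, and $\R$ with $\R'\R=pI_k$.
\end{theorem}

The lower bounds come from loadings with many rows close together. The next result concerns the loading distribution used in the simulations of Hui et al.\ (2024).

\begin{theorem}\label{t3}
Suppose there is no latent term, Condition 1 holds, $q\to\infty$, $2\le p\le q^\kappa$ and $\max_j\|S_j/T-I_m\|_2\to0$. Let the entries of $\A$ be independent and uniform on $[-1,1]$.
\begin{enumerate}
\item[(a)] Assume that $m\ge2$ and $T\ge p^{2/m}q^{1/\kappa}$, or that $m=1$ and $T/(p^2\sqrt q)\to\infty$. There is an estimator such that, for all permutations,
\[
\E\rho^2(\widehat\A,\A)\le(1+o(1))\frac m{qT}.
\]
\item[(b)] Assume that $m=1$, $T\ge p^2$, and the permutations are independent and uniform. For large $q$, every estimator has
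\[
\E\rho^2(\widehat\A,\A)\ge\frac c{qT}\Big(\frac{p^2\sqrt q}T\Big)^{1/2}.
\]
\end{enumerate}
\end{theorem}

The bound in (a) is the risk of least squares with known permutations, including the constant. When $T\asymp pq$, it applies whenever there are at least two known factors. By (b), even the order $1/(qT)$ is unattainable with one known factor if $p^2\le T=o(p^2\sqrt q)$.

\section{Conclusion}
We have measured how much a Gaussian matrix factor model gains from knowing the alignment of its rows. Under polynomial growth and our other conditions, losing the alignment reduces the worst-case value of $q$ columns to $\log q$, for known and latent factors alike. For uniformly spread loadings on known factors, the whole gain returns once $T$ is large enough. We have not determined the exact threshold in Theorem \ref{t3} for $m\ge2$. Efficient computation and correlated errors also remain open.

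\appendix
\section{Proofs}
In the canonical model, constants may depend on $d$. Fix an even Schwartz probability density $K$ on $\mathbb R^d$ whose Fourier transform $\widehat K$ is supported in the unit ball. Put $K_h=h^{-d}K(\cdot/h)$.

\subsection{The transport estimator}
The constant in the next lemma does not depend on supports or moments. The first step of the proof is a form of the comparison between Wasserstein and Zolotarev distances of Bo{\l}botowski and Bouchitt\'e (2025).

\begin{lemma}\label{inv}
Let $\mu,\nu$ have finite second moments and put $\epsilon=\W(\mu*\phi,\nu*\phi)$. For $0<h\le1$,
\[
\W^2(\mu,\nu)\le C\big(h^2+\epsilon e^{1/h^2}+\epsilon^2\big).
\]
\end{lemma}

\begin{proof}
Write $w=\W(\mu,\nu)$. An optimal coupling is concentrated on pairs $(x,y)$ with $y\in\partial\varphi(x)$, for a closed proper convex function $\varphi$. Let $g(z)=\min_x\{\varphi(x)+|z-x|^2/2\}$. Then $\nabla g(x+y)=y$ for these pairs, and $z\mapsto2\nabla g(z)-z$ is 1-Lipschitz by monotonicity of $\partial\varphi$.

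Hence $u(z)=g(2z)/2-|z|^2/2$ has a 1-Lipschitz gradient, which equals $\delta=(y-x)/2$ at $z=(x+y)/2$. It follows that $|\nabla u(x)|\le|y-x|$ and
\[
u(y)-u(x)=\int_{-1}^1\delta'\nabla u(z+t\delta)\,dt\ge|\delta|^2\int_{-1}^1(1-|t|)\,dt=|\delta|^2 .
\]
Thus $\int u\,d(\nu-\mu)\ge w^2/4$ and $\int|\nabla u|^2d\mu\le w^2$.

Let $\widetilde K$ have Fourier transform $\widehat K(h\xi)e^{|\xi|^2/2}$, so that $\int\widetilde K=1$ and $\widetilde K*\phi=K_h$. The derivatives of this transform up to order $2d+2$ have $L^1$ norm at most $Ch^{-C}e^{1/(2h^2)}$. Therefore $\int|z||\widetilde K(z)|dz\le Ce^{1/h^2}$. For $v=u*\widetilde K$ we get
\[
|v*\phi-u|=|u*K_h-u|\le Ch^2,\qquad|\nabla v-\nabla u|\le Ce^{1/h^2}.
\]
Let $(S,S')$ be an optimal coupling of $\mu*\phi$ and $\nu*\phi$. Since $\|\nabla u(S)\|_{L^2}\le w+\sqrt d$,
\[
w^2/4\le Ch^2+\E\{v(S')-v(S)\}\le Ch^2+\epsilon\big(w+\sqrt d+\epsilon+Ce^{1/h^2}\big).
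\]
Finally use $\epsilon w\le w^2/8+2\epsilon^2$.
\end{proof}

The empirical law of $q$ standard normal vectors has expected squared $\W$-distance at most $Cq^{-c}$ from $\phi$ (Fournier and Guillin, 2015, Theorem 1). Apply this to $w_{i1},\dots,w_{iq}$ for each $i$ and average the couplings. This gives $\E\W^2(\widehat\nu,\mu_\Theta*\phi)\le Cq^{-c}$. The transport estimator satisfies
\[
\W(\mu_{\widehat\Theta}*\phi,\mu_\Theta*\phi)\le2\W(\widehat\nu,\mu_\Theta*\phi).
\]
Lemma \ref{inv} with $h^{-2}=\max\{1,(c/4)\log q\}$ now yields, for every $p$ and $\Theta$,
\begin{equation}\label{logq}
\E\rho^2(\widehat\Theta,\Theta)\le C/\log q .
\end{equation}
If arbitrary errors $\mathcal E_j$ are added to the $Z_j$, then $\widehat\nu$ moves by at most $\{\sum_j\|\mathcal E_j\|_F^2/(pq)\}^{1/2}$. The same argument shows that
\begin{equation}\label{robust}
\frac1{pq}\sum_j\|\mathcal E_j\|_F^2=O_p(q^{-c})\quad\Longrightarrow\quad\Pr\{\rho^2(\widehat\Theta,\Theta)>C/\log q\}\to0 .
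\end{equation}

\subsection{The upper bound in Theorem \ref{t1}}
Part (ii) of the next lemma is an inequality of Tur\'an type. Equal weights give the exponent $p$, although the sum has $2p$ terms.

\begin{lemma}\label{power}
Let $z_1,\dots,z_p$ and $\tilde z_1,\dots,\tilde z_p$ lie on the unit circle. Suppose their elementary symmetric polynomials of degrees $1,\dots,n$ differ by at most $\epsilon$. Put $\Delta_l=\sum_i(z_i^l-\tilde z_i^l)$.
\begin{enumerate}
\item[(i)] $|\Delta_n|\le e^{C\beta(n)}\epsilon$.
\item[(ii)] If $n=p$, then $|\Delta_l|\le(Cl/p)^p\epsilon$ for all $l\ge p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $P(t)=\prod_i(1-z_it)$ and $\widetilde P(t)=\prod_i(1-\tilde z_it)$. For $|t|<1$ we have $\log(\widetilde P/P)=\sum_l\Delta_lt^l/l$.

(i) Let $g$ be the part of $\widetilde P-P$ of degree at most $n$. On $|t|\le n/(2p)$ we have $|g|\le\epsilon$ and $|P|\ge e^{-n}$. Suppose $e^n\epsilon\le1/2$. Then $\log(1+g/P)$ is bounded there by $2e^n\epsilon$, and it agrees with $\log(\widetilde P/P)$ up to order $n$. Cauchy's estimate gives $|\Delta_n|\le2n(2ep/n)^n\epsilon$. If $e^n\epsilon>1/2$, then $|\Delta_n|\le2p\le4pe^n\epsilon$. Both bounds suffice, since $\beta(n)\ge\max\{n,\log(ep)\}$.

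(ii) The case $p=1$ is immediate. Let $p\ge2$ and $\tau=p/(2l)$. On $|t|\le1-\tau$ we have $|\widetilde P-P|\le p\epsilon$ and $|P|\ge\tau^p$. If $p\epsilon>\tau^p/2$, the bound $|\Delta_l|\le2p$ suffices. Otherwise $|\log(\widetilde P/P)|\le2p\epsilon/|P|$ on this disc. Averaging over its boundary and using H\"older's inequality,
\[
\operatorname{avg}|P|^{-1}\le\operatorname{avg}|1-t|^{-p}\le\tau^{2-p}\operatorname{avg}|1-t|^{-2}=\frac{\tau^{2-p}}{1-(1-\tau)^2}\le\tau^{1-p}.
\]
Since $(1-\tau)^{-l}\le e^p$, Cauchy's formula gives $|\Delta_l|\le2le^pp\epsilon\tau^{1-p}=p^2(2el/p)^p\epsilon$.
\end{proof}

For $A,B\in\mathbb R^{p\times d}$ define $\eta(b)=\sup_{|\xi|\le b}|e_1(A,\xi)-e_1(B,\xi)|$.

\begin{lemma}\label{four}
If $\eta(b)\le cp^{-d-5}$, then $\rho(A,B)\le C/b$.
\end{lemma}

\begin{proof}
By scaling, take $b=1$. Let $K^\circ$ be $K$ conditioned on the ball of radius $L=C_1p$. Put $g=\sum_i\{K^\circ(\cdot-a_i)-K^\circ(\cdot-b_i)\}$. Fourier inversion gives $\|g\|_\infty\le C\eta(1)+2p\|K-K^\circ\|_\infty$, and $\|K-K^\circ\|_\infty\le CL^{-d-6}$.

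The function $g$ is supported in a union of $2p$ balls of radius $L$. Choosing $C_1$ large and then $c$ small, we obtain $\|g\|_1\le(4pL)^{-2}<1$. The integral of $g$ over a connected component of this union is an integer, so it is zero. Each component has diameter at most $4pL$. Leave the common mass of $\mu_A*K^\circ$ and $\mu_B*K^\circ$ in place and move the rest within components. This shows $\W(\mu_A*K^\circ,\mu_B*K^\circ)\le1$. The second moment of $K^\circ$ is bounded, so the triangle inequality finishes the proof.
\end{proof}

If $\log(ep)>c_0\log q$, then $\psi\asymp1/\log q$ and \eqref{logq} applies. Otherwise let $n$ be the degree chosen in Section 3, and write $\beta=\beta(n)=n\gamma^2$. For $|S|=l\le n$ put
\[
\zeta_S(\omega)=\frac1q\sum_j\exp\Big(\frac{l|\omega|^2}2+\ii\,\omega'\sum_{i\in S}w_{ij}\Big)-1 .
\]
Then $\zeta_S(0)=0$ and $|\widehat e_l(\omega)-e_l(\Theta,\omega)|\le\sum_{|S|=l}|\zeta_S(\omega)|$. On $|\omega|\le\gamma$, the derivatives of $\zeta_S$ of order at most $d+1$ have mean zero and variance at most $e^{C\beta}/q$. Sobolev's inequality gives $\E\sup_{|\omega|\le\gamma}|\nabla\zeta_S|^2\le e^{C\beta}/q$. There are at most $(ep/n)^n=e^\beta$ sets $S$, so
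\begin{equation}\label{Jb}
\E J(\Theta)^2\le e^{C\beta}/q\quad\text{for every }\Theta.
\end{equation}

The symmetric estimator satisfies $|e_l(\widehat\Theta,\omega)-e_l(\Theta,\omega)|\le2|\omega|J(\Theta)$ for $l\le n$ and $|\omega|\le\gamma$. Apply Lemma \ref{power} to the numbers $e^{\ii\omega'\theta_i}$ and $e^{\ii\omega'\widehat\theta_i}$. For the pair $(\Theta,\widehat\Theta)$ we obtain
\[
\eta(nb)\le e^{C\beta}bJ(\Theta)\quad(b\le\gamma),\qquad\qquad\eta(b)\le(Cb/p)^pJ(\Theta)\quad(n=p,\ b\ge p).
\]
Put $x=e^{C_1\beta}J(\Theta)$ with $C_1$ large, and recall that $p\le e^\beta$. Use Lemma \ref{four}, with $b=\gamma/\max(1,x)$ in the first bound and $b=px^{-1/p}$ in the second:
\[
\rho(\widehat\Theta,\Theta)\le\frac{C\max(1,x)}{n\gamma},\qquad\qquad\rho(\widehat\Theta,\Theta)\le\frac{Cx^{1/p}}p\quad(n=p,\ x\le1).
\]
By \eqref{Jb}, $\E x^2\le e^{C_2\beta}/q$ for some $C_2\ge1$. Choose $c_0=1/C_2$, so that this bound is at most one.

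If $n=p$, then $\gamma=1$ and $\beta=p\le\log q$. Jensen's inequality gives
\[
\E\rho^2\le Cp^{-2}\,\E(x^{2/p}+x^2)\le Cq^{-1/p}/p^2 .
\]
If $n<p$, then $2\beta\ge\beta(n+1)>c_0\log q$ and $c_0\log q<p\le q$. From $\gamma^2=\log(ep\gamma^2/\beta)$ and $\log\gamma^2\le\gamma^2/2$ we get $\gamma^2\le2\log(Cp/\log q)$. Hence $\E\rho^2\le C/(n\gamma)^2=C\gamma^2/\beta^2\le C\psi$. Remark 1 completes the proof.\qed

\subsection{The lower bounds in Theorems \ref{t1} and \ref{t2}}
Give the permutations independent uniform priors. We use the following observation repeatedly. Appending the same rows to two configurations cannot increase the total variation distance between their shuffled samples, because the extra rows can be simulated and the sample reshuffled.

\begin{lemma}\label{div}
Let $a,b\in[-L,L]^n$ have equal power sums of degrees $1,\dots,n-1$. Pad both with zeros to length $N\ge n$. If $L^2\le\log(1+N/n)$, then
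\[
\int\frac{(f_a-f_b)^2}\phi\le4\Big(\frac{2L^2}{\log(1+N/n)}\Big)^n .
\]
If also $N=n$ and $\sum_ib_i=0$, then $\chi^2(f_a\|f_b)\le(CL^2)^n$.
\end{lemma}

\begin{proof}
Put $M_l(a)=\E(\Pi a)^{\otimes l}$. Since $\int f_af_b/\phi=\E\exp(a'\Pi b)$, the integral equals $\sum_l\|M_l(a)-M_l(b)\|^2/l!$. The entries of $M_l$ are symmetric polynomials of degree $l$, so the terms with $l<n$ vanish. For $t\ge1$,
\[
\sum_{l\ge n}\frac{\|M_l(a)\|^2}{l!}\le t^{-n}\,\E e^{ta'\Pi a}\le t^{-n}\,\E e^{tL^2H}\le t^{-n}\Big(1+\frac nN(e^{tL^2}-1)\Big)^n .
\]
Here $H$ is the overlap of two random $n$-subsets of $\{1,\dots,N\}$. The last step compares sampling without and with replacement (Hoeffding, 1963, Theorem 4). Take $tL^2=\log(1+N/n)$ and treat $b$ in the same way. For the last claim, Jensen's inequality gives $f_b\ge e^{-|b|^2/2}\phi$.
\end{proof}

We apply the lemma to the Chebyshev points
\begin{equation}\label{cheb}
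a_l=L\cos\frac{2l\pi}n,\qquad b_l=L\cos\frac{(2l+1)\pi}n,\qquad l=1,\dots,n.
\end{equation}
Their power sums agree below degree $n$, because $\sum_l\cos^i(\alpha+2l\pi/n)$ does not depend on $\alpha$ when $i<n$. At least $cn$ of the $a_l$ are at distance at least $cL/n$ from zero and from every $b_l$. For large $n$ take those with angle in $[\pi/6,\pi/3]$, and for bounded $n$ take $a_n=L$.

\begin{lemma}\label{pair}
Let $n=2\lceil\log q\rceil+2$, $1\le N/n\le q^\kappa$ and $L^2=c_1\log(1+N/n)$, with $c_1$ small. There are $v^0,v^1\in[-L,L]^{2N}$ such that
\begin{enumerate}
\item[(i)] $|v^0|=|v^1|$ and $\mathrm{TV}(f_{v^0}^{\otimes q},f_{v^1}^{\otimes q})\le1/2$;
\item[(ii)] at least $cN$ of the numbers $|v^0_i|$ are at distance at least $cL/n$ from zero and from all the numbers $|v^1_l|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v^0$ consist of $\lfloor N/n\rfloor$ copies of $a$ from \eqref{cheb}, followed by zeros. Define $v^1$ from $b$ in the same way. The norms agree because $n>2$. Claim (ii) holds because the $b_l$ are symmetric about zero for even $n$.

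Pass from $v^0$ to $v^1$ by replacing one copy at a time. At each step apply Lemma \ref{div} to that copy together with $N-n$ of the zeros, and append the other rows. By the Cauchy--Schwarz inequality, each step costs at most $(2c_1)^{n/2}$ in total variation. Over all steps and columns the cost is at most $q^{\kappa+1}(2c_1)^{n/2}\le1/2$.
\end{proof}

\noindent\emph{Theorem \ref{t1}.} Work in \eqref{can} and place all rows on the first coordinate axis. Let $n$ be as in Lemma \ref{pair}.

If $p<2n$, use \eqref{cheb} with $p$ in place of $n$ and $L^2=cq^{-1/p}$. The Kullback--Leibler divergence per column is at most $1/(2q)$. This follows from Lemma \ref{div} for $p\ge2$ and is immediate for $p=1$. The two-point method gives risk at least $cq^{-1/p}/p^2$, which is of order $\psi$ in this range.

If $p\ge2n$, put $N=\max\{n,\min(q,\lfloor p/2\rfloor)\}$. Form $\lfloor p/(2N)\rfloor$ blocks, each a translate of $v^0$ or $v^1$. Place the blocks and any remaining rows so far apart that optimal matchings between the resulting configurations stay within blocks. Then $p\rho^2$ between two configurations is at least $cNL^2/n^2$ times the number of blocks in which they differ. Changing one block changes the law of the data by at most $1/2$ in total variation. Assouad's lemma gives risk at least $cL^2/n^2\asymp\psi$.\qed

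\medskip\noindent\emph{Theorem \ref{t2}.} Use Lemma \ref{pair} with $N=\lfloor p/4\rfloor$. By Condition 3, $L^2/n^2\asymp1/\log q$. Let $u_1,u_2,\dots$ denote coordinate vectors.

For $\A$, fix an admissible $\R$ whose first $2N$ rows are zero. For $\iota=0,1$, let $\A^\iota$ have rows $(\kappa T)^{-1/2}v_i^\iota u_1$ for $i\le2N$ and zero rows afterwards. Apply Remark 1 to the first $2N$ rows and append the others. The two laws of the data are within total variation $1/2$, while $\rho^2(\A^0,\A^1)\ge c/(T\log q)$.

For $\R$, take $\A=0$ and $\sigma^2=1/(\kappa^2sT)$. The regressors $\mathbf F_t\mathbf c_j$ have Gram matrix at most $\sigma^{-2}I_k$, so the data can be simulated from \eqref{can} with $\Theta=\R/\sigma$. Let $\R^\iota$ have rows $\sigma v_i^\iota u_1$ for $i\le2N$. Split the other rows into $k$ nearly equal groups, and set those in group $l$ equal to $t_lu_l$, with $t_l>0$ chosen so that $(\R^\iota)'\R^\iota=pI_k$. The $t_l$ do not depend on $\iota$, and they exceed $1/2$ because $\sigma L\to0$. Orthogonal matrices $O$ preserve row norms, so Lemma \ref{pair}(ii) gives
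\[
\D^2(\R^0,\R^1)\ge\frac1{2kp}\min_{\Pi,O}\|\R^0-\Pi\R^1O\|_F^2\ge\frac{c\sigma^2}{\log q}.
\]
The first inequality uses $\sin^2\alpha\ge1-\cos\alpha$ for the principal angles. In both cases the two-point method gives the claim.\qed

\subsection{The upper bounds in Theorem \ref{t2}}
The latent part of $\mathbb Y$ is $\Lambda\mathbb F$, where $\Lambda_j=\Pi_j(\mathbf c_j'\otimes\R)$. By Conditions 3 and 4, $\mathbb FVV'\mathbb F'\succeq(T/2\kappa)I$ for large $q$.

\medskip\noindent\emph{The coefficient matrix.} Write $U=\Lambda\mathbb FV+\Xi$, where $\Xi$ has independent standard normal entries, and put $D=(I-QQ')\Lambda$. By Weyl's inequality, $\|D\mathbb FV\|_2\le2\|\Xi\|_2$. Hence $\|D\|_2^2=O_p(1+pq/T)$.

The $j$th block column of $G$ is the sum of three terms: $(T/\kappa)^{1/2}\Pi_j\A$ in row block $j$, a latent term $\Lambda\Gamma_j$, and noise $\Upsilon^{(j)}$. Condition 4 gives $\sum_j\|\Gamma_j\|_F^2\le q\log q$. The noise is independent of $U$, and its rows are independent with covariance at most $I_m$.

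The retained columns depend only on $U$. There are at least $q/2$ of them, and each has $\|\mathcal P_j\|_F^2\le C/q$ and $\mathcal P_jQ_{-j}=Q_j$. Given $U$, the input to the transport estimator is therefore a sample from \eqref{can} plus the errors
\[
\mathcal E_j=D_j\Gamma_j-\mathcal P_jD_{-j}\Gamma_j-\mathcal P_j\Upsilon^{(j)}_{-j}.
\]
They satisfy $\sum_j\|\mathcal E_j\|_F^2\le C\|D\|_2^2\,q\log q+O_p(1)$. After division by $pq$ this is $O_p\{(1/p+q/T)\log q\}=O_p(q^{-c})$. The bound follows from \eqref{robust}.

\medskip\noindent\emph{The loading space, Step 1: reduction.} Write $(\mathbf c_j'\otimes I_k)\mathbb FV=M_j^*V_j'$, where $M_j^*$ is $k\times k$ and $V_j'V_j=I_k$. The singular values of $M_j^*$ lie between $(sT/2\kappa)^{1/2}$ and $\kappa\sqrt T$. Put $\Theta_j=\R M_j^*$ and $H_j=U_jV_j=\Pi_j(\Theta_j+W_j)$, where the $W_j$ are independent standard normal matrices.

The matrix $U_jU_j'-H_jH_j'$ is standard Wishart with $T-mq-k$ degrees of freedom. With probability tending to one, for all $j$, it is within $C(\sqrt{pT}+p)$ of its mean in operator norm, and $\|W_j\|_F\le C\sqrt p$. On this event the least singular value satisfies $\sigma_k(H_j)\ge c\sqrt{psT}$, and Weyl's inequality gives $\|\widehat H_j\widehat H_j'-H_jH_j'\|_F\le C(\sqrt{pT}+p)$. Lemma 5.4 of Tu et al.\ (2016) states that
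\[
\min_{O'O=I}\|\widehat HO-H\|_F^2\le\frac{\|\widehat H\widehat H'-HH'\|_F^2}{2(\sqrt2-1)\sigma_k^2(H)}.
\]
Rotating $\widehat H_j$ does not change the maximizing $B$ in \eqref{mle}. We may therefore assume that
\begin{equation}\label{rem}
\sum_j\|\widehat H_j-H_j\|_F^2\le Cpq\Big(\frac1{sp}+\frac1{sT}\Big)\le Cpq^{1-1/\kappa}.
\end{equation}

\noindent\emph{Step 2: likelihood.} Put $\ell(Z,\Theta)=-\log\{(2\pi)^{pk/2}f_\Theta(Z)\}$. Under the posterior law of $\Pi$, this equals $\E\|Z-\Pi\Theta\|_F^2/2$ plus a relative entropy. The gradient of $\ell$ in either argument is a posterior mean of residuals, so its squared norm is at most $2\ell$. Consequently
\[
\mathcal L\big((Z_j),(\Theta_j)\big)=\Big\{2\sum_j\ell(Z_j,\Theta_j)\Big\}^{1/2}
\]
is 1-Lipschitz in each argument. At the truth, $\ell(H_j,\Theta_j)\le\|W_j\|_F^2/2+\log p!$, so $\mathcal L\le C\sqrt{pq\log q}$.

The tuples $(BM_j)_{j\le q}$ allowed in \eqref{mle} have a 1-net $\mathcal N$ in Frobenius norm with $\log|\mathcal N|\le C(p+q)\log q$. Let $(\widetilde\Theta_j)$ be the net point nearest to the maximizer $(\widehat\R\widehat M_j)$. Optimality, \eqref{rem} and the Lipschitz property give
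\[
\sum_j\log\frac{f_{\widetilde\Theta_j}(H_j)}{f_{\Theta_j}(H_j)}\ge-pq^{1-c}.
\]
Let $\alpha(\Theta,\Theta')=\int(f_\Theta f_{\Theta'})^{1/2}$. The likelihood ratios are invariant under row permutations, so their law does not depend on the $\Pi_j$. By Markov's inequality and a union bound, with probability at least $1-1/q$ every net point $(\Theta_j')$ satisfies
\[
\frac12\sum_j\log\frac{f_{\Theta'_j}(H_j)}{f_{\Theta_j}(H_j)}\le\sum_j\log\alpha(\Theta_j,\Theta_j')+\log(q|\mathcal N|).
\]
Hence $-\log\alpha(\Theta_j,\widetilde\Theta_j)\le pq^{-c}$ for some $j$.

\medskip\noindent\emph{Step 3: transport.} We claim that for all $\Theta,\Theta'$,
\begin{equation}\label{tal}
\W^2(\mu_\Theta*\phi,\mu_{\Theta'}*\phi)\le-\frac8p\log\alpha(\Theta,\Theta').
\end{equation}
Let $g=(f_\Theta f_{\Theta'})^{1/2}/\alpha$, and let $\bar g$ be the law of a uniformly chosen row under $g$. The density $g_\Theta(Z)=\phi(Z-\Theta)g(Z)/f_\Theta(Z)$ becomes $g$ after shuffling. Its relative entropy with respect to $N(\Theta,I)$ is $\mathrm{KL}(g\|f_\Theta)$. Talagrand's (1996) inequality gives $\W^2(g_\Theta,N(\Theta,I))\le2\mathrm{KL}(g\|f_\Theta)$. Choosing a random row in the optimal coupling yields $\W^2(\bar g,\mu_\Theta*\phi)\le2\mathrm{KL}(g\|f_\Theta)/p$. The same holds for $\Theta'$, and the two entropies sum to $-2\log\alpha$. This proves \eqref{tal}.

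For the index $j$ from Step 2, \eqref{tal} and Lemma \ref{inv} give $\rho^2(\R M_j^*,\widehat\R\widehat M_j)\le C/\log q+2/p$. If $\Pi$ attains this distance, then
\[
\D^2(\widehat\R,\R)\le\frac{\|(I-P_{\widehat\R})\Pi\R\|_F^2}{kp}\le\frac{\rho^2(\R M_j^*,\widehat\R\widehat M_j)}{k\sigma_k^2(M_j^*)}\le\frac C{sT\log q}.
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{t3}}
Local rates governed by the distances between atoms are familiar for mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020; Hundrieser et al., 2025). We need the following version.

\begin{lemma}\label{loc}
Let $A,B\in\mathbb R^{n\times d}$ satisfy $|e_l(A,\omega)-e_l(B,\omega)|\le\epsilon$ for $l\le n$ and $|\omega|\le1$. Put $\delta=\min_\pi\max_i|a_i-b_{\pi(i)}|$. Then for some $i$,
\[
\prod_{l=1}^n\min\{1,\max(\delta,|a_i-a_l|)\}\le C_{n,d}\,\epsilon .
\]
\end{lemma}

\begin{proof}
Constants may depend on $n$. Assume $\delta>0$, and join two of the $2n$ points if their distance is less than $\delta/(2n)$. Components have diameter less than $\delta$, so some component $S$ contains more points of $A$ than of $B$.

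Choose $|\omega|\le1$ with $|e^{\ii\omega'x}-e^{\ii\omega'y}|\ge c\min(1,|x-y|)$ for all pairs of points. This is possible for small $c$, because a uniform $\omega$ fails for a given pair with probability $O(c)$. Put $z_l=e^{\ii\omega'a_l}$ and $\tau=(c/3)\min\{1,\delta/(2n)\}$. Let $P$ and $\widetilde P$ be the monic polynomials with zeros $z_l$ and $e^{\ii\omega'b_l}$.

The union of the open discs of radius $\tau$ around the $z_l$ with $a_l\in S$ contains more zeros of $P$ than of $\widetilde P$. By continuity of roots, some convex combination of $P$ and $\widetilde P$ vanishes at a boundary point $z$. Then $|P(z)|\le|P(z)-\widetilde P(z)|\le C\epsilon$. The point $z$ is at distance $\tau$ from some $z_i$ and at least $\tau$ from every $z_l$. Thus $|z-z_l|\ge\max(\tau,|z_i-z_l|)/2$. Multiplying over $l$ proves the lemma.
\end{proof}

By Remark 1 we may work in \eqref{can} with $\Theta=(1+o(1))\sqrt T\A$. Put $\lambda=pT^{-m/2}$.

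\medskip\noindent\emph{Part (a).} Here $\lambda\le q^{-c}$, and $\lambda q^{1/4}\to0$ if $m=1$. Put $L=\log q$. The estimator is defined as follows.
\begin{enumerate}
\item Join rows of $Z_1$ that are within $4L$ of each other, and call the components groups. Assign each row of each $Z_j$ to the group of its nearest row in $Z_1$.
\item If some row is farther than $2L$ from all rows of $Z_1$, or the group sizes differ between columns, return $Z_1$.
\item Otherwise, estimate a group of size one by the average of its $q$ rows. In a group of size $n\ge2$, use the symmetric estimator of degree $n$, with each row constrained to lie within $L$ of the corresponding row of $Z_1$.
\end{enumerate}

With probability at least $1-q^{-10}$, all $|w_{ij}|\le L$. All copies of a row are then assigned to the same group, and the true rows satisfy the constraints. A group with more than $n_0$ members then requires $n_0$ rows of $\Theta$ within $6n_0L$ of another row. This has probability at most $p\{C\lambda(n_0L)^m\}^{n_0}\le q^{-10}$ for a large constant $n_0$. We always have $p\rho^2\le8pL^2+2\|W_1\|_F^2$, so these exceptional events contribute $o(p/q)$ to $p\,\E\rho^2$.

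Groups of size one contribute at most $\sum_i\E|q^{-1}\sum_jw_{ij}|^2=mp/q$.

For a set $S$ of $n$ true labels, $2\le n\le n_0$, let $J_S$ be the criterion $J$ computed from these rows and evaluated at the truth. By \eqref{Jb}, $\E(J_S^2\mid\Theta)\le C/q$. Put $\tau=q^{-1/4}$ and $g(x)=\min\{1,\max(\tau,|x|)\}^{-2}$. If $S$ is a group, its loss is at most $n\delta^2$, with $\delta$ as in Lemma \ref{loc}. That lemma gives
\[
\delta^2\le CJ_S^2\Big\{L^2+\sum_{i\in S}\prod_{l\in S\setminus\{i\}}g(\theta_i-\theta_l)\Big\}+\tau^2\sum_{i\ne l\in S}1\{|\theta_i-\theta_l|\le\tau\}.
\]
Indeed, if $\delta\ge1$, then $CJ_S\ge1$ and $\delta\le2L$. If $\delta\le\tau$ and two rows are within $\tau$, the last term suffices. In the remaining cases $\max(\delta,|\theta_i-\theta_l|)\ge\max(\tau,|\theta_i-\theta_l|)$ for all $l\ne i$, and the product term suffices.

Let $I=\int_{|x|\le6n_0L}g(x)dx$. Then $I\le Cq^{1/4}$ for $m=1$ and $I\le CL^m$ for $m\ge2$. Sum the first term above over all sets of diameter at most $6n_0L$, and the last term over all pairs. The expected loss from groups of size at least two is at most
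\[
\frac{Cp}q\sum_{n=2}^{n_0}\big\{L^2(\lambda L^m)^{n-1}+(\lambda I)^{n-1}\big\}+Cp\lambda\tau^{m+2}=o(p/q).
\]
Rescaling proves (a).

\medskip\noindent\emph{Part (b).} Here $\lambda\le1$. Let $g_0,\dots,g_p$ be the spacings of the sorted $\theta_i$, including the two at the ends of their range. Sorting gives the optimal matching on the line. Therefore $p\rho^2\ge\frac14\sum_{i=1}^{p-1}(\widehat g_i-g_i)^2$, where $\widehat g_i$ are the spacings of the estimate.

Fix $i$. Condition on the midpoint of the $i$th and $(i+1)$th order statistics and on all other order statistics. Then $g_i$ is uniform on $[0,\bar g]$, where $\bar g=g_i+2\min(g_{i-1},g_{i+1})$ is determined by the conditioning variables. Each spacing has mean at most $C/\lambda$ and density at most $C\lambda$. Hence $c\le\bar g\le C/\lambda$ with probability at least $1/2$.

Put $\tau=c'q^{-1/4}$ with $c'$ small. The event $g_i\le\tau\le\bar g$ has probability at least $c\lambda\tau$, and on it $g_i$ is conditionally uniform on $[0,\tau]$. Apply Lemma \ref{div} with $N=n=2$ to the centered pair. Any two values of $g_i$ in $[0,\tau]$ give laws of the data with Kullback--Leibler divergence at most $Cq\tau^4\le1/2$. Comparing $g_i=x$ with $g_i=x+\tau/2$ and averaging over $x\le\tau/2$ shows that the conditional mean squared error is at least $c\tau^2$. Summing over $i$ gives $\E\rho^2(\widehat\Theta,\Theta)\ge c\lambda q^{-3/4}$. Rescaling proves (b).\qed

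\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bandeira, A.S., Blum-Smith, B., Kileel, J., Niles-Weed, J., Perry, A., Wein, A.S., 2023. Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.} 66.
\item Bo{\l}botowski, K., Bouchitt\'e, G., 2025. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. Preprint.
\item Chang, J., Guo, B., Yao, Q., 2015. High dimensional stochastic regression with latent factors, endogeneity and nonlinearity. \emph{J. Econometrics} 189.
\item Chen, E.Y., Fan, J., 2023. Statistical inference for high-dimensional matrix-variate factor models. \emph{J. Amer. Statist. Assoc.} 118.
\item Chen, S., Jiang, S., Ma, Z., Nolan, G.P., Zhu, B., 2022. One-way matching of datasets with low rank signals. arXiv:2204.13858.
\item Collier, O., Dalalyan, A.S., 2016. Minimax rates in permutation estimation for feature matching. \emph{J. Mach. Learn. Res.} 17.
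\item Dedecker, J., Michel, B., 2013. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. \emph{J. Multivariate Anal.} 122.
\item Fan, Z., Sun, Y., Wang, T., Wu, Y., 2023. Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. \emph{Comm. Pure Appl. Math.} 76.
\item Fournier, N., Guillin, A., 2015. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162.
\item Han, Y., Niles-Weed, J., 2024. Approximate independence of permutation mixtures. Preprint.
\item Heinrich, P., Kahn, J., 2018. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46.
\item Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\item Hui, Y., Zhang, Y., Huang, S., 2024. Modeling large dimensional matrix time series with partially known and latent factors. arXiv:2411.16192.
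\item Hundrieser, S., Manole, T., Litskevich, D., Munk, A., 2025. Local Poisson deconvolution for discrete signals. Preprint.
\item Kamen, E.W., 1992. Multiple target tracking based on symmetric measurement equations. \emph{IEEE Trans. Automat. Control} 37.
\item Kunisky, D., Niles-Weed, J., 2022. Strong recovery of geometric planted matchings. \emph{Proc. SODA}.
\item Rigollet, P., Weed, J., 2019. Uncoupled isotonic regression via minimum Wasserstein deconvolution. \emph{Inf. Inference} 8.
\item Talagrand, M., 1996. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6.
\item Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M., Recht, B., 2016. Low-rank solutions of linear matrix equations via Procrustes flow. \emph{Proc. ICML}.
\item Wang, D., Liu, X., Chen, R., 2019. Factor models for matrix-valued high-dimensional time series. \emph{J. Econometrics} 208.
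\item Wu, Y., Yang, P., 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.
\item Yao, Y., Peng, L., Tsakiris, M.C., 2021. Unlabeled principal component analysis and matrix completion. arXiv:2101.09446.
\item Yu, L., He, Y., Kong, X., Zhang, X., 2022. Projected estimation for large-dimensional matrix factor models. \emph{J. Econometrics} 229.
\end{list}}

\end{document}
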